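\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\newcommand{\B}{\mathcal{B}}
\newcommand{\call}{\mathrm{call}}
\newcommand{\fold}{\mathrm{fold}}

\title{\LARGE\bf Exactly when showing one card pays off:\\ Optimal single-battlefield pre-commitments and multi-battlefield bounds in coalitional General Lotto games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several players face one adversary on separate fronts, one of them may gain by publicly fixing its allocation to a battlefield. Chandan, Paarporn and Marden gave sufficient conditions for this in a three-player General Lotto game. Exactly when does such a pre-commitment help, and by how much? For a single battlefield, we give a necessary and sufficient condition and the optimal pre-commitment, for any number of fronts and all positive budgets and values. We then let the player pre-commit to any set of its battlefields. It never gains if its budget is at most half the force it would otherwise face, and it never more than doubles the expected value it wins. Both constants are best possible. In this larger model it is NP-hard to decide whether a gain is possible, but an explicit formula gives the optimal payoff to within five times the largest battlefield value. Throughout, only one player pre-commits, and an indifferent adversary decides in that player's favor. For almost all parameters, the optimal single-battlefield payoff does not depend on this convention.
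\end{abstract}

\section{Introduction}

In a Colonel Blotto game, two opponents divide their budgets among valuable battlefields, and each battlefield goes to the larger allocation \cite{Borel,Roberson}. The General Lotto game imposes the budgets only in expectation, and its equilibrium payoffs have a simple closed form \cite{Hart,KR21}. Equilibrium play is randomized, so one might expect a player to lose by announcing part of its allocation.

This expectation can fail when the opponent is also engaged elsewhere. Consider several firms whose servers are targeted by one attacker. A firm that discloses a light defense of one server gives that server away, but its other servers may then be too well defended to merit the attacker's effort. A firm that discloses a heavy defense may keep the server without a fight. In both cases the attack can move to the other firms.

Chandan, Paarporn and Marden \cite{CPM} introduced such pre-commitments into the coalitional game of Kovenock and Roberson \cite{KR12}, in which two players face a common adversary. Their main result \cite[Thm.~3]{CPM} gives sufficient conditions under which one particular pre-commitment to one battlefield is profitable. It concerns players who are each weaker than the adversary but together at least as strong, and a pre-commitment that the adversary matches.

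Two later papers are closest to ours. Chandan et al.\ \cite{Concession} give sufficient conditions under which conceding a prize is profitable in the three-player game. Conceding a battlefield is the same as pre-committing zero force to it. Paarporn et al.\ \cite{Revealing} allow pre-commitments to several battlefields in one-vs-one games. With common valuations, they determine when some choice of battlefield values admits a profitable one. A separate line of work studies transfers between the players \cite{KR12,Gupta,Shah}, which require cooperation. We know of no earlier necessary and sufficient condition, or optimal pre-commitment, in the presence of a second front.

\subsection*{Our Contributions:}
We consider $N\ge2$ players facing one adversary. Only player 1 may pre-commit, and the adversary's indifference is resolved in player 1's favor.

Theorem \ref{thm:single} solves the single-battlefield problem of \cite{CPM} for all positive budgets and values, and for every $N$. Only two pre-commitments need to be compared. One is meant to be matched, and it optimizes over a family that contains the pre-commitment of \cite{CPM}. The other is the smallest force that makes the adversary withdraw, and it can be profitable when no matched pre-commitment is.

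The remaining results allow pre-commitments to any set of battlefields. Suppose that player 1's budget is a fraction $\rho<1$ of the force it would otherwise face. Theorem \ref{thm:limits} shows that a gain requires $\rho>1/2$, and that a gain through withdrawal alone requires $\rho>2-\sqrt2$. The expected value won grows by a factor of at most $\max\{1,2\rho\}$. All three bounds are sharp. For all budgets, Theorem \ref{thm:multi} gives the optimal payoff to within five times the largest battlefield value. This last result is not exact, and Proposition \ref{prop:hard} shows that the exact problem is NP-hard.

\section{Preliminaries: Coalitional General Lotto Games with Pre-commitment}

In a General Lotto game, each side chooses a random nonnegative allocation whose expected total is at most its budget. As in \cite{CPM}, the winner of a battlefield gains its value and the loser pays it, and equal allocations count as a win for the adversary $A$. We add the total value of a front to the payoffs of both sides on that front. Every payoff below is therefore \emph{twice the expected value won}.

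\begin{prop}[General Lotto payoffs \cite{Hart,KR21,KR12}]
On a front of total value $w$, let the player have budget $x>0$ and let $A$ have budget $s\ge0$. The equilibrium payoff to $A$ is
\[
f(s;x,w)=\begin{cases} ws/x & \text{if } s\le x,\\ 2w-wx/s & \text{if } s> x,\end{cases}
\]
and the player receives $2w-f(s;x,w)$.
\end{prop}

We set $f(s;0,w)=2w$. For $x,w>0$, the function $f$ is concave and continuously differentiable in $s$, with $f'(s;x,w)=\min\{w/x,\,wx/s^2\}$.

\subsection{The model}
Player $A$ has budget $1$. Each player $j\in\{1,\dots,N\}$ has budget $X_j>0$ and its own finite set of battlefields $\B_j$, of total value $\phi_j>0$. We abbreviate $X=X_1$ and $\phi=\phi_1$. The set $\B_1$ has at least two battlefields, with values $v_b>0$, and $\bar v$ is the largest of these values. For a set $Q$, we write $v(Q)$ and $t(Q)$ for sums over $Q$. Play has three publicly observed stages.

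\begin{enumerate}
\item Player 1 chooses $P\subseteq\B_1$ and forces $t_b\ge0$, $b\in P$, with $t(P)\le X$. This leaves a \emph{residual front} $\B_1\setminus P$, with budget $x=X-t(P)$ and value $w=\phi-v(P)$.
\item Player $A$ \emph{calls} on a set $M\subseteq P$ with $t(M)<1$, paying $t(M)$ and winning these battlefields. It \emph{folds} on $F=P\setminus M$, which player 1 wins. It assigns $s\ge0$ to the residual front, so that its \emph{total} against player 1 is $y=t(M)+s\le1$. It divides $1-y$ among the other fronts.
\item A General Lotto game is played on the residual front and on each of $\B_2,\dots,\B_N$.
\end{enumerate}

Player 1's payoff is
\[
u=2v(F)+2w-f(s;x,w).
\]
Player $A$ maximizes the sum of its payoffs over all fronts. Among its best responses, it takes one with the largest $u$; see Remark \ref{rem:ties}. The battlefield pre-commitments of \cite{CPM} are the case $N=2$, $|P|=1$. Stages 1 and 2 for general $P$ are adapted from \cite{Revealing}. The restriction $t(M)<1$ follows \cite{CPM} and is vacuous when $X<1$.

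\subsection{The adversary's division of its budget}
The following is the standard Lagrangian solution of the division problem. For two fronts it is due to \cite{KR12}.

\begin{lem}\label{lem:split}
Consider $m$ fronts with positive budgets $x_j$ and values $w_j$, ordered so that $r_j=w_j/x_j$ is nonincreasing. Let $S_k=\sum_{j\le k}\sqrt{w_jx_j}$ and
\[
q(z)=\max_k\min\{r_k,\,S_k^2/z^2\}.
\]
The largest payoff that $A$ can obtain on these fronts with budget $z$ is
\begin{equation}\label{eq:W}
\int_0^z q=zq(z)+2\sum_j\max\Big\{0,\,w_j-\sqrt{q(z)w_jx_j}\Big\}.
\end{equation}
\end{lem}

Appendix A contains the proof. From now on, let $r_j=\phi_j/X_j$, label the other players so that $r_2\ge\dots\ge r_N$, and let $S_k=\sum_{j=2}^k\sqrt{\phi_jX_j}$. Define
\[
p(y)=\max_{2\le k\le N}\min\Big\{r_k,\frac{S_k^2}{(1-y)^2}\Big\},\qquad c(y)=\int_0^yp,
\]
with $p(1)=r_2$. The function $p$ is positive, continuous and nondecreasing on $[0,1]$. By spending $y$ against player 1, the adversary forgoes $c(y)$ elsewhere. Hence \emph{a best response is one that minimizes $u+c(y)$}.

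Let $f_0(y)=f(y;X,\phi)$. Without pre-commitment, $A$ sends against player 1 the least $y_0\in[0,1]$ such that $p(y_0)\ge f_0'(y_0)$, with $y_0=1$ if there is no such point. Player 1 then receives
\[
u_0=2\phi-f_0(y_0).
\]
A pre-commitment is \emph{profitable} if $u>u_0$. If $y_0=0$, player 1 already wins everything, so we assume $y_0>0$. With $\mu_0=f_0'(y_0)$, we then have
\begin{equation}\label{eq:price}
p(y)\le\mu_0=\min\{\phi/X,\ \phi X/y_0^2\}\quad\text{for } y\le y_0,
\end{equation}
and $p(y)X<\phi$ for $y<y_0$. Moreover,
\begin{equation}\label{eq:u0}
u_0=\begin{cases}\phi+\mu_0(X-y_0) & \text{if } y_0\le X,\\ \mu_0y_0 & \text{if } y_0\ge X.\end{cases}
\end{equation}

\section{Pre-commitments to a Single Battlefield}

Fix a battlefield $b\in\B_1$, and let $v=v_b$ and $w=\phi-v$. We define two candidate pre-commitments to $b$.

The first is meant to be called. Let $R(y)=p(y)(X-y)$, and let $y^*$ maximize $R$ on the interval
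\[
Y=\big\{y\in[0,\min\{X,y_0\}] : p(y)\ge w/X\big\}.
\]
Set
\begin{align*}
t_\call&=\min\{y^*,\ X-w/p(y^*)\},\\
u_\call&=w+\min\{w,\ R(y^*)\}.
\end{align*}
If $Y$ is empty, set $u_\call=-\infty$.

The second is meant to make $A$ fold. Let $W(x,z)$ be $A$'s largest payoff from budget $z$ on fronts $2,\dots,N$ together with a front of budget $x$ and value $w$. For $x>0$ it is given by \eqref{eq:W}. The cost to $A$ of calling a force $t<1$ is the continuous function
\[
G(t)=W(X-t,1)-W(X-t,1-t).
\]
Let $H(x)$ be player 1's payoff without pre-commitment when $(X,\phi)$ is replaced by $(x,w)$, with $H(0)=0$. Set
\begin{align*}
t_\fold&=\min\{t\in[0,X] : t\ge1\text{ or }G(t)\ge2v\},\\
u_\fold&=2v+H(X-t_\fold).
\end{align*}
If no such $t$ exists, set $u_\fold=-\infty$.

\begin{thm}\label{thm:single}
Let $N\ge2$, and let all budgets and values be positive. If player 1 may pre-commit any force to $b$, or abstain, its largest payoff is
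\[
\max\{u_0,\ u_\call,\ u_\fold\}.
\]
According to which term is largest, this is attained by abstaining, by $t_\call$, or by $t_\fold$, where player 1 abstains whenever $u_0$ is maximal. In particular, a profitable pre-commitment to $b$ exists if and only if
\[
\max\{u_\call,u_\fold\}>u_0.
\]
Both candidates can be found by solving $O(N)$ polynomial equations in one variable, each of degree at most four.

For $N=2$, the set $Y$ is empty if $w/X>\phi_2/X_2$. Otherwise it is the possibly empty interval
\[
Y=\Big[\max\big\{0,\,1-\sqrt{\phi_2X_2X/w}\big\},\ \min\{X,y_0\}\Big],
\]
and $y^*$ is its point nearest to $\min\{2X-1,\,1-X_2\}$.
\end{thm}

Appendix B contains the proof. The definition of $u_\call$ includes no condition that $A$ prefers to call, because this preference is automatic whenever $u_\call>u_0$.

\begin{rem}
Theorem 3 of \cite{CPM} evaluates the single point $y=1-X_2$, which lies in $Y$ under its hypotheses. Its pre-commitment is $t^*=X-w/p(1-X_2)$. In each of its two sets of conditions, the first inequality rearranges to $w+R(1-X_2)\ge u_0$. The second reads $2v\ge r_2X-w$, and is redundant by \eqref{eq:price}.

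The force $t^*$ need not be optimal. For $X=0.75$, $X_2=0.45$, $\phi=3.2$, $\phi_2=1.8$ and $v=0.8$, we have $u_0=\sqrt{9.6}<3.1$. Here $t^*$ yields $3.2$, whereas $y^*=1/2$ yields $3.21$.
\end{rem}

\begin{exmp}
Let $N=2$, $X=0.08$, $\phi=12.5$, $X_2=0.5$ and $\phi_2=162$. The two players together are weaker than $A$, so \cite[Thm.~3]{CPM} does not apply. We have $y_0=0.1$ and $u_0=10$. If $v=6.5$, then $y^*=0$ and $u_\call=12$. If $v=1$, then $Y$ is empty, so neither conceding $b$ nor any other called pre-commitment to $b$ is profitable. However, for $t=0.021$ and $\sigma=\sqrt{w(X-t)}=\sqrt{0.6785}$,
\[
G(t)=\frac{(9+\sigma)^2t}{1-t}>2.
\]
Thus $A$ folds, and player 1 receives $2+\sigma(9+\sigma)>10.09$.
\end{exmp}

\begin{rem}\label{rem:ties}
For almost all parameters, the payoff in Theorem \ref{thm:single} is also the supremum of player 1's payoff under every other rule for choosing among best responses. We verify this at the end of Appendix B.
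\end{rem}

\section{The Multi-Battlefield Setting}

We now allow any set $P\subseteq\B_1$. The adversary may then call on some battlefields and fold on others.

\subsection{Sharp limits on the gain}

\begin{thm}\label{thm:limits}
Let $N\ge2$ and suppose that $\rho:=X/y_0<1$. Every pre-commitment has the following properties.
\begin{enumerate}
\item Its payoff satisfies $u\le\max\{1,2\rho\}\,u_0$.
\item If it is profitable and $A$ folds on all of $P$, then $\rho>2-\sqrt2$.
\item It does not lower $A$'s payoff. If it is profitable, it strictly lowers the total payoff of players $2,\dots,N$.
\end{enumerate}
Parts 1 and 2 are sharp already for $N=2$ and $|P|\le1$. For each $\rho\in(0,1)$, some game attains equality in part 1. For each $\rho\in(2-\sqrt2,1)$, some game has a profitable pre-commitment on which $A$ folds.
\end{thm}

Appendix C contains the proof. If $X\ge y_0$, then $u\le2\phi\le2u_0$. Hence no pre-commitment in any game more than doubles the expected value that player 1 wins, and letting $\rho\to1$ shows that the factor $2$ cannot be lowered. For $\rho<1$, part 3 addresses the question raised in \cite{CPM} of how the other participants are affected: player 1's gain is paid for entirely by players $2,\dots,N$.

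\subsection{The optimal payoff}
For $y\in[0,y_0]$, write $\mu=p(y)$ and define
\begin{align*}
V_\call(y)&=\mu(2X-y),\\
V_\fold(y)&=\mu y+\phi+\frac{\mu X}{2}-\sqrt{\Big(\phi-\frac{\mu X}{2}\Big)^2+2\mu^2y^2},\\
V&=\max\Big\{u_0,\ \max_{[0,y_0]}V_\call,\ \max_{[0,y_0]}V_\fold\Big\}.
\end{align*}
The number $V$ depends only on the budgets and the total values of the fronts.

\begin{thm}\label{thm:multi}
Let $N\ge2$, and let all budgets and values be positive. The supremum $U$ of player 1's payoff over all pre-commitments, including $P=\emptyset$, satisfies
\[
V-2\bar v\le U\le V+5\bar v.
\]
If $X\le1$, then $|U-V|\le2\bar v$. A payoff of at least $V-2\bar v$ is obtained by a pre-commitment with $t_b$ proportional to $v_b$ on $P$, against which either calling on all of $P$ or folding on all of $P$ is a best response.
\end{thm}

Thus $U\to V$ as player 1's front is divided into ever smaller battlefields. In this limit, it gains nothing by inducing a mixture of calls and folds. For given battlefield values, the exact problem is hard.

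\begin{prop}\label{prop:hard}
When $P$ is unrestricted, it is NP-hard to decide whether a profitable pre-commitment exists. This holds even for $N=2$, $X_1=1/2$, $X_2=1$ and integer values written in binary.
\end{prop}

Both results are proved in Appendix D.

\section{Conclusion and future work}

We determined the optimal single-battlefield pre-commitment of one player in a coalitional General Lotto game with any number of fronts. For pre-commitments to several battlefields, we found sharp limits on the gain, and the optimal payoff up to an error proportional to the largest battlefield value.

The game in which several players may pre-commit, also proposed in \cite{CPM}, is not treated here. Nor do we know whether the constant $5$ in Theorem \ref{thm:multi} can be lowered.

\appendix

\subsection{The Adversary's Best Response}

\begin{proof}[Proof of Lemma \ref{lem:split}]
Put $S_0=0$ and $r_{m+1}=0$. Comparing the terms of the maximum gives
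\begin{equation}\label{eq:pieces}
q(z)=\begin{cases} r_k & \text{if } \frac{S_{k-1}}{\sqrt{r_k}}\le z\le \frac{S_k}{\sqrt{r_k}},\\[3pt] S_k^2/z^2 & \text{if } \frac{S_k}{\sqrt{r_k}}\le z\le \frac{S_k}{\sqrt{r_{k+1}}}.\end{cases}
\end{equation}
Fix $z>0$ and let $q=q(z)$. In the first case, give $\sqrt{w_jx_j/q}$ to each front $j<k$, and give the remainder, which is at most $x_k$, to front $k$. In the second case, give $\sqrt{w_jx_j/q}$ to each front $j\le k$.

These shares sum to $z$. The share of each front $j$ maximizes $f(s;x_j,w_j)-qs$ over $s\ge0$, with maximum $2\max\{0,w_j-\sqrt{qw_jx_j}\}$. So the division is optimal, its value is the right side of \eqref{eq:W}, and $q(z)$ is a supergradient of the optimal value at $z$. Since $q$ is continuous, it is the derivative. The value tends to $0$ as $z\to0$, which gives the integral.
\end{proof}

We denote a response by $(M,s)$. The next two lemmas give a sufficient and a necessary condition for it to be optimal.

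\begin{lem}\label{lem:suff}
Let $(M,s)$ have total $y$. Suppose that $\mu=p(y)$, or that $y=1$ and $\mu\ge p(1)$. Suppose also that $\mu t_b\le2v_b$ on $M$, that $\mu t_b\ge2v_b$ on $F$, and that $s$ maximizes $f(s';x,w)-\mu s'$ over $s'\ge0$. Then $(M,s)$ is a best response.
\end{lem}
\begin{proof}
The response minimizes $u+\mu y$ term by term. By convexity, its total also minimizes $c(y')-\mu y'$ on $[0,1]$. Hence it minimizes $u+c(y)$.
\end{proof}

\begin{lem}\label{lem:nec}
Let $(M,s)$ be a best response with total $y<1$. Put $\mu=p(y)$, $h=2w-f(s;x,w)$ and $Z=1-t(M)$. One of the following holds:
\begin{itemize}
\item[(I)] $s\le x$ and $h\le\mu(2x-s)$, and $w\le\mu x$ if $x>0$;
\item[(II)] $s>x>0$, $wx=\mu s^2$ and $h=\mu s$.
\end{itemize}
In both cases,
\begin{equation}\label{eq:foldbound}
2v(F)\le\mu\,t(F)+2\bar v\,t(F)/Z.
\end{equation}
\end{lem}
\begin{proof}
If $xw=0$, then $f$ is constant in $s$. So $s=h=0$ and (I) holds. Otherwise, optimality of $s$ gives $f'(s;x,w)\le\mu$, with equality if $s>0$. The formula for $f$ then gives (I) or (II).

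Apply Lemma \ref{lem:split} to fronts $2,\dots,N$, together with the residual front if $xw>0$. The adversary divides $Z$ optimally among these fronts. Fronts $2,\dots,N$ receive the positive amount $1-y$, whose marginal value is $\mu$, so $q(Z)=\mu$. The definition of $q$ shows that $z^2q(z)$ is nondecreasing. Hence $q(z)\le\mu Z^2/z^2$ for $z\le Z$.

Let $b\in F$. If $t_b<Z$, then $A$ could also have called on $b$, so
\[
2v_b\le\int_{Z-t_b}^Zq\le\frac{\mu Zt_b}{Z-t_b}.
\]
This rearranges to $2v_b\le\mu t_b+2v_bt_b/Z$, which holds trivially if $t_b\ge Z$. Summing over $F$ gives \eqref{eq:foldbound}.
\end{proof}

Parts (a) and (b) of the next lemma are one-vs-one facts, essentially contained in \cite[Thm.~1]{CPM} and \cite[Thm.~2.1]{Revealing}. We prove them for completeness. Part (c) uses the greedy knapsack bound \cite{Dantzig}.

\begin{lem}\label{lem:guar}
Fix a pre-commitment and $y\in[0,1]$. Player $A$ has a response with total $y$ such that
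\begin{itemize}
\item[(a)] $u\le2\phi-f_0(y)$, if $y\ge X$ and $t(P)<1$;
\item[(b)] $u\le2\phi-f_0(y)$, if $P=\{b\}$, $t_b\le y$ and $t_b<1$;
\item[(c)] $u\le2\phi-f_0(y)+\bar v$, in every case.
\end{itemize}
Consequently, any best response with total $y$ satisfies the same bounds.
\end{lem}
\begin{proof}
The case $y=0$ is trivial, so let $y>0$.

(a) Call on all of $P$. If $x=0$, then $u=0$. Otherwise $u=w(X-t(P))/(y-t(P))\le\phi X/y$.

(b) By (a), we may assume $y<X$. Rescale forces so that $X=1$. Then $1-y\le x\le1$. On front 1, calling earns $A$ the amount $2v_b+w(y-1+x)/x$, and folding earns $f(y;x,w)$. The average of these with weights $y/2$ and $1-y/2$ is $yv_b+wk(x)$, where
\[
k(x)=\frac{y(y-1+x)}{2x}+\Big(1-\frac y2\Big)f(y;x,1).
\]
It suffices to show that $k(x)\ge y$. For $x\ge y$, we have $k(x)=y(1+x)/(2x)\ge y$. If $x<y$, then $y>1/2$, and $k$ is concave on $[1-y,y]$. The right endpoint has just been checked. At the left endpoint,
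\[
k(1-y)-y=(1-y)(5/2-1/y)\ge0.
\]

(c) By (a), we may assume $y\le X$. Regard each $b\in P$ as an item of size $t_b$ and worth $v_b$. Regard the residual front as an item of size $x$ and worth $w$. The total size is $X$ and the total worth is $\phi$. Take the items of size zero, and then fill capacity $y$ in decreasing order of worth per size, using the last item fractionally if needed. This collects worth at least $\phi y/X=f_0(y)$.

If the last item used is a battlefield of $P$, discard it, losing at most $\bar v$. The battlefields kept form a set $M$ with $t(M)<y\le1$. Call on $M$ and let $s=y-t(M)$. Then $A$ earns at least the worth kept.
\end{proof}

The last lemma constructs pre-commitments that are called.

\begin{lem}\label{lem:call}
Let $P\ne\emptyset$ and $w=\phi-v(P)>0$. Let $0\le y\le X$ and $y<y_0$, and suppose that $\mu:=p(y)\ge w/X$. Distribute $t=\min\{y,X-w/\mu\}$ over $P$ in proportion to the values. Then $(P,y-t)$ is a best response, and player 1 receives at least $w+\min\{w,R(y)\}$.
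\end{lem}
\begin{proof}
We have $0\le t<1$, $x\ge w/\mu>0$ and $s:=y-t\in[0,x]$. By \eqref{eq:price}, $\mu t\le\mu X-w\le v(P)$. Hence $\mu t_b\le v_b$ on $P$.

If $t=X-w/\mu$, then $w/x=\mu$ and $u=w+\mu(x-s)=w+R(y)$. Otherwise $s=0$, $w/x<\mu$ and $u=2w$. In both cases Lemma \ref{lem:suff} applies.
\end{proof}

\subsection{Pre-commitments to a Single Battlefield}

\begin{proof}[Proof of Theorem \ref{thm:single}]
We treat calls and folds separately, and then compute the candidates.

\medskip\noindent\emph{Part 1): Calls.}
Suppose that $t$ is profitable and that $A$ calls, with total $y$. Lemma \ref{lem:guar}(b) gives $u_0<u\le2\phi-f_0(y)$, so $y<y_0$. Apply Lemma \ref{lem:nec}, in which $u=h$. In case (II), we would have $X<y<y_0$, and so $u=\mu s\le\mu_0y_0=u_0$ by \eqref{eq:price} and \eqref{eq:u0}. Therefore (I) holds, and $x>0$ because $u>0$. It follows that $y\le X$ and $w\le\mu x\le\mu X$, so $y\in Y$. Since $x-s=X-y$,
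\[
u=w+\frac wx(x-s)\le w+\min\{w,R(y)\}\le u_\call.
\]

Conversely, suppose that $u_\call>u_0$. If $y^*=y_0$, then $y_0\le X$ and $u_\call\le w+\mu_0(X-y_0)<u_0$, a contradiction. So $y^*<y_0$, and Lemma \ref{lem:call} shows that $t_\call$ yields at least $u_\call$.

\medskip\noindent\emph{Part 2): Folds.}
We first show that $H$ is nondecreasing. For $N=2$ this is stated in \cite[Thm.~2]{CPM}. Write $f(s;x,w)=w\ell(s/x)$, where $\ell$ is concave with $\ell'>0$. Let $0<x<x'$, and let $s,s'$ be $A$'s allocations against these budgets. It suffices to show that $s'/x'\le s/x$, which is clear if $s'\le s$. If $s'>s$, then $s'>0$ and $s<1$, so optimality gives
\[
\frac w{x'}\ell'(s'/x')\ge p(s')\ge p(s)\ge\frac wx\ell'(s/x).
\]
Thus $\ell'(s'/x')>\ell'(s/x)$, and $s'/x'<s/x$ by concavity.

Folding is a best response to $t$ exactly when $t\ge1$ or $G(t)\ge2v$. So if $A$ folds, then $t\ge t_\fold$ and
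\[
u=2v+H(X-t)\le u_\fold.
\]
At $t_\fold$ folding is a best response, so player 1 receives at least $u_\fold$. Together with Part 1, this proves the formula for the largest payoff and its attainment.

\medskip\noindent\emph{Part 3): Computing the candidates.}
By \eqref{eq:pieces}, $p$ has $O(N)$ explicit pieces. These give $y_0$, the endpoints of $Y$ and the values of $H$ by equations of degree at most two. On a constant piece, $R$ decreases. On any other piece,
\[
R'(y)=S_k^2(2X-1-y)/(1-y)^3.
\]
So $y^*$ is an endpoint of $Y$, a breakpoint of $p$, or $2X-1$. For $N=2$, we have $p(y)=\min\{\phi_2/X_2,\ \phi_2X_2/(1-y)^2\}$. Then $R$ increases before $\min\{2X-1,1-X_2\}$ and decreases after it, which gives the stated $Y$ and $y^*$.

Since $G(0)=0$, the force $t_\fold$, if it exists, is either $1$ or the first root of $G(t)=2v$. Put $\xi=\sqrt{X-t}$, and let $z$ be $1$ or $1-t=1-X+\xi^2$. Below, $S$ denotes $0$ or one of the sums $S_k$, and $\eta\in\{0,1\}$. By \eqref{eq:pieces}, the formula for $W(\xi^2,z)$ changes only at solutions of $O(N)$ equations of the forms
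\begin{gather*}
w=r_k\xi^2,\qquad \sqrt{r_k}\,z=S+\eta\sqrt w\,\xi,\\
\sqrt w\,z=(S+\eta\sqrt w\,\xi)\xi.
\end{gather*}
Each has degree at most two in $\xi$. Between consecutive changes, $q(z)$ equals $r_k$, $w/\xi^2$ or $(S+\eta\sqrt w\,\xi)^2/z^2$. By \eqref{eq:W}, $W(\xi^2,z)$ is then a polynomial in $\xi$ of degree at most two, divided by $1$, $\xi^2$ or $z$, respectively. So on each of $O(N)$ intervals, $G(t)=2v$ reduces to an equation of degree at most four.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:ties}]
Once $A$ has called or folded, its allocation to a front $(x,w)$ is unique if $w/x\notin\{r_2,\dots,r_N\}$. Indeed, its marginal gain and marginal cost can agree on an interval only where both are constant.

Fix $X$, $w$ and the other fronts so that neither $w/X$ nor, if $X>1$, $w/(X-1)$ equals any $r_j$, $j\ge2$. This determines $G$. Exclude those $v$ for which $\phi/X=r_j$, or $2v=G(X-w/r_j)$, or $2v$ is a local maximum value of $G$. Only countably many $v$ are excluded. Now $u_0$ does not depend on the rule, and no rule gives player 1 more than ours does. It remains to approach $u_\fold$, and to approach $u_\call$ when $u_\call>u_0$.

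In the latter case, $p(y^*)t_\call\le v<2v$, so the proof of Lemma \ref{lem:suff} shows that calling is strictly better than folding. By continuity, this remains so for nearby $t$. If $t_\call=0$, the allocation is unique and we are done. Otherwise take $t$ slightly below $t_\call$. Then $w/(X-t)<p(y^*)$, so $A$'s total is at most $y^*$. Player 1 receives at least $w+w(X-y^*)/(X-t)$, which tends to $u_\call$ as $t\uparrow t_\call$.

If $t_\fold=1$, folding is forced and the allocation is unique. If $t_\fold<1$, then $G(t_\fold)=2v$ is not a local maximum value. So there are forces $t\downarrow t_\fold$ at which $A$ strictly prefers to fold. Its allocation after folding at $t_\fold$ is unique, so the resulting payoffs tend to $u_\fold$.
\end{proof}

\subsection{Sharp Limits on the Gain}

\begin{proof}[Proof of Theorem \ref{thm:limits}]
Since $t(P)\le X<y_0\le1$, Lemma \ref{lem:guar}(a) applies to every total $y\ge y_0$. Taking $y=y_0$ shows that $A$ loses nothing. The lemma also shows that a profitable pre-commitment has $y<y_0$. Then $A$ earns strictly more on fronts $2,\dots,N$, which are constant-sum. This proves part 3.

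Now fix a profitable pre-commitment. Measure forces in units of $y_0$ and values in units of $u_0$. In these units,
\[
y_0=u_0=\mu_0=1,\qquad X=\rho,\qquad\phi=1/\rho,
\]
and $p\le1$ on $[0,1]$. Consider the two cases of Lemma \ref{lem:nec}.

\medskip\noindent\emph{Case (I).}
Calling on all of $P$ with the same $s$ would have total $t(P)+s\le\rho<1$. This is no better for $A$, so
\begin{equation}\label{eq:caseI}
2v(F)\le c(y+t(F))-c(y)\le\mu_0\,t(F).
\end{equation}
Hence $u\le t(F)+2x\le2\rho$. If $x=0$, then $u\le\rho<1$. So $x>0$ and $w\le\mu_0x$, and therefore
\begin{equation}\label{eq:wealth}
w+2v(F)\le\mu_0X.
\end{equation}
If $M$ were empty, this would give $1/\rho=w+v(F)\le\rho$, which is false.

\medskip\noindent\emph{Case (II).}
Put $\delta=1-\rho$ and $\sigma=\sqrt{wx}=\sqrt\mu\,s$. Since $\mu\le1$, we have $h\le\sigma\le s\le y$. The adversary could call on all of $P$ with total $1$. It would then place $\delta+x$ on the residual front and hold player 1 to $\sigma^2/(\delta+x)$. By optimality,
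\[
1<u\le\frac{\sigma^2}{\delta+x}+c(1)-c(y)\le\frac{\sigma^2}{\delta+x}+1-\sigma.
\]
Thus $\sigma>\delta+x$. On the other hand,
\[
u\le2(\phi-w)+h\le2/\rho-2\sigma^2/x+\sigma.
\]
The right side decreases in $\sigma$ for $\sigma\ge x$. Substituting $\delta+x$ for $\sigma$ and simplifying gives
\[
0<u-1<(\rho-x)\Big(1-\frac{2\delta^2}{\rho x}\Big).
\]
Since $x\le\rho$, both factors are positive. So $\rho^2>2\delta^2$, that is, $\rho>2-\sqrt2$. Expanding the product and using $x+2\delta^2/x\ge2\sqrt2\,\delta$ gives
\[
u-1<(\rho-\sqrt2\,\delta)^2/\rho\le\rho-\delta=2\rho-1.
\]
The two cases together prove parts 1 and 2.

\medskip\noindent\emph{Sharpness.}
Let $N=2$, $X_2=\phi_2=1$, $X=\rho$ and $\phi=1/\rho$. Then $p\equiv1$ and $y_0=u_0=1$. For $\rho\le1/2$, abstaining gives equality in part 1. For $\rho>1/2$, take a battlefield of value $1/\rho-\rho$. Lemma \ref{lem:call} with $y=0$ gives the payoff $2\rho$.

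For part 2, take a battlefield of small value $v$ and pre-commit $t=2v$. By Lemma \ref{lem:suff}, folding with $s=\sqrt{(1/\rho-v)(\rho-2v)}$ is a best response. It gives player 1
\[
2v+s=1+(2-\rho/2-1/\rho)v+O(v^2).
\]
For $2-\sqrt2<\rho<1$ and small $v$, this exceeds $1$. A slightly larger $t$ makes folding strictly optimal and is still profitable.
\end{proof}

\subsection{The Optimal Multi-Battlefield Payoff}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
For $y\le y_0$ and $\mu=p(y)$, let
\[
\psi(e)=(\phi-e)(\mu X-2e).
\]
By \eqref{eq:price}, $\psi$ is strictly decreasing on $(-\infty,\mu X/2]$, and $\psi(0)\ge\mu^2y^2\ge\psi(\mu X/2)$. So there is a unique $d\in[0,\mu X/2]$ with $\psi(d)=\mu^2y^2$. Solving the quadratic gives
\[
V_\fold(y)=\mu y+2d.
\]

\medskip\noindent\emph{Part 1): Lower bound.}
The choice $P=\emptyset$ yields $u_0$. Fix $y\le y_0$.

We first obtain $V_\fold(y)-2\bar v$. Let $P$ be maximal under inclusion subject to $v(P)\le d$. Since $d<\phi$, we have $v(P)>d-\bar v$. Pre-commit $t_b=2v_b/\mu$ on $P$. Then $0\le\mu x\le w$ and $\mu wx=\psi(v(P))\ge\mu^2y^2$.

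If $x=0$, then $y=0$. By Lemma \ref{lem:suff}, $(\emptyset,0)$ is a best response, and it yields $2v(P)>V_\fold(0)-2\bar v$.

If $x>0$, let $s_1=\sqrt{wx/\mu}\ge\max\{x,y\}$, and write $f=f(\cdot\,;x,w)$, so that $f'(s_1)=\mu$. The function $f'-p$ is nonnegative at $y$, and it is nonpositive at $s_1$ if $s_1\le1$. So some $s\in[y,\min\{s_1,1\}]$ satisfies either $f'(s)=p(s)$, or $s=1$ and $f'(1)\ge p(1)$. Lemma \ref{lem:suff}, with multiplier $f'(s)\ge\mu$, shows that $(\emptyset,s)$ is a best response. Player 1 receives at least
\[
2v(P)+2w-f(s_1)=2v(P)+\mu s_1\ge V_\fold(y)-2\bar v.
\]

We next obtain $V_\call(y)-2\bar v$. If $y>X$, then $V_\call(y)<\mu y\le V_\fold(y)$. If $y=y_0\le X$, then $V_\call(y)\le u_0$. So assume $y\le X$ and $y<y_0$, which gives $\mu X<\phi$. Let $Q\subseteq\B_1$ be maximal under inclusion subject to $w:=v(Q)\le\mu X$. Then $Q\ne\B_1$ and $w>\mu X-\bar v$. If $w=0$, then $V_\call(y)-2\bar v<0$, and $P=\emptyset$ suffices. Otherwise apply Lemma \ref{lem:call} to $P=\B_1\setminus Q$. Since $R(y)\le\mu X$, player 1 receives at least
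\[
\mu X+R(y)-2\bar v=V_\call(y)-2\bar v.
\]

\medskip\noindent\emph{Part 2): A first upper bound.}
Fix any pre-commitment, and let $A$'s response have total $y$. If $y\ge y_0$, Lemma \ref{lem:guar}(c) gives $u\le u_0+\bar v$. So assume $y<y_0$, and use the notation of Lemma \ref{lem:nec}. Put $T=t(F)$ and $\varepsilon=2\bar vT/Z$. We claim that $u\le V+\varepsilon$. Note that
\begin{equation}\label{eq:acct}
2X-y=2x+t(M)+2T-s.
\end{equation}

In case (I), \eqref{eq:foldbound} and \eqref{eq:acct} give
\[
u\le\mu(T+2x-s)+\varepsilon\le V_\call(y)+\varepsilon.
\]

In case (II), let
\[
e=\min\{v(F),\mu T/2\}-\mu\,t(M)/2\le\mu X/2.
\]
By \eqref{eq:foldbound}, $u=2v(F)+\mu s\le2e+\mu y+\varepsilon$. The definition of $e$ and the Cauchy--Schwarz inequality give
\begin{align*}
\psi(e)&\ge\big(w+\mu\,t(M)/2\big)\big(\mu x+2\mu\,t(M)\big)\\
&\ge\big(\sqrt{\mu wx}+\mu\,t(M)\big)^2=\mu^2y^2.
\end{align*}
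Hence $e\le d$ and $u\le V_\fold(y)+\varepsilon$. This proves the claim.

If $X\le1$, then $T\le X-t(M)\le Z$, so $u\le V+2\bar v$. For any $X$, if $T\le2Z$, then $u\le V+4\bar v$.

\medskip\noindent\emph{Part 3): The case $T>2Z$.}
Here $X\ge t(M)+T>1$, so $u_0=2\phi-\phi y_0/X\ge\phi$. In both cases of Lemma \ref{lem:nec}, we have $h\le\mu(2x+s)$. Therefore
\begin{equation}\label{eq:crude}
u\le\mu(T+2x+s)+2\bar vT/Z.
\end{equation}
Using \eqref{eq:acct} and $s\le Z$, we obtain
\[
u\le V_\call(y)+4\bar v-(\mu-2\bar v/Z)(T-2Z).
\]
This suffices if $\mu\ge2\bar v/Z$. Otherwise \eqref{eq:crude} gives
\[
u\le4\bar vX/Z+2\bar v.
\]
If $4\bar vX/Z\le\phi$, it follows that $u\le u_0+2\bar v$. In the remaining case, $\phi Z/X<4\bar v$. Since $y\ge t(M)\ge y_0-Z$, Lemma \ref{lem:guar}(c) gives
\[
u\le2\phi-\frac{\phi y}{X}+\bar v\le u_0+\frac{\phi Z}{X}+\bar v\le u_0+5\bar v.\qedhere
\]
\end{proof}

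\begin{proof}[Proof of Proposition \ref{prop:hard}]
We reduce from the NP-complete problem \textsc{Partition} \cite{Karp}. Given positive integers $a_1,\dots,a_m$ with sum $2K$, where $K\ge2$ is an integer, it asks whether some subset has sum $K$.

Give $\B_1$ the values $a_1,\dots,a_m$ and $2K-1$. Let $X=1/2$, $X_2=1$ and $\phi_2=2K$. Then $\phi=4K-1$ and $p\equiv2K$, so $y_0=\sqrt{(4K-1)/(4K)}$ and $\mu_0X=K$. It follows that
\begin{gather*}
2K-1<u_0=\sqrt{K(4K-1)}<2K,\\
\rho^2=K/(4K-1)\le1/3<(2-\sqrt2)^2.
\end{gather*}

If some subset has sum $K$, let $P$ be its complement in $\B_1$. Lemma \ref{lem:call} with $y=0$ gives a payoff of at least $2K>u_0$.

Conversely, consider a profitable pre-commitment. Since $\rho<2-\sqrt2$, case (II) in the proof of Theorem \ref{thm:limits} cannot occur. So \eqref{eq:wealth} gives $w+2v(F)\le K$. We also have $2w+2v(F)\ge u>2K-1$, so $w+v(F)\ge K$ by integrality. Hence $v(F)=0$ and $w=K$. The residual front cannot contain the battlefield of value $2K-1>K$, so it solves the \textsc{Partition} instance.
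\end{proof}

\end{document}
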